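# The Convergence Time of Asynchronous Q-learning with Polynomial Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case convergence time of asynchronous Q-learning when the $n$th update of a state-action pair uses the learning rate $1/n^\omega$, with $\omega\in(1/2,1)$. The pairs may be chosen adaptively, subject only to a covering time $L$. With $H=1/(1-\gamma)$, error $\varepsilon$ is reached with probability $1-\delta$ after order

$$L\left(\frac{H^3\ln L+H^2\ln(1/\delta)}{\varepsilon^2}\right)^{1/\omega}+\left(LH\ln\frac H\varepsilon\right)^{1/(1-\omega)}$$

steps. Up to logarithms, the first term improves the bound of Even-Dar and Mansour (2003) by a factor $L^{2+1/\omega}H^{1/\omega}$. For large $L$ and $H$ we show that every term is necessary, logarithms included, unless $L$ is doubly exponential in $H$. This holds for MDPs with three states and one action, and also along a single trajectory. Finally, we give a learning rate that needs no knowledge of $L$ and converges in $O(LH^3(H\ln L+\ln(1/\delta))/\varepsilon^2)$ steps.

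**Keywords:** Reinforcement Learning, Q-Learning, Covering Time, Adaptive Sampling, Learning Rates.

## 1. Introduction

A reinforcement learning agent has to estimate the long-term value of its actions from data that it collects itself. The usual model is a Markov Decision Process (MDP) with a discount factor $\gamma$, in which rewards matter over a horizon of about $H=1/(1-\gamma)$ steps.

Q-learning keeps one estimate for each state-action pair. After each transition it moves one estimate toward a sampled target, by a fraction called the learning rate. With suitable rates it converges under any exploration that tries every pair infinitely often (Watkins and Dayan, 1992; Tsitsiklis, 1994). In particular, the exploration may react to what has been observed.

Even-Dar and Mansour (2003) made this statement quantitative. They assume only that all pairs are tried within any $L$ steps. For the learning rate $1/n^\omega$, rewards in $[0,1]$ and $d$ state-action pairs, their Theorem 4 gives error $\varepsilon$ with probability $1-\delta$ after order

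$$\left(\frac{L^{1+3\omega}H^4\ln(dH/(\delta\varepsilon))}{\varepsilon^2}\right)^{1/\omega}+\left(LH\ln\frac H\varepsilon\right)^{1/(1-\omega)}\tag{1}$$

steps. We find the true order of this time, for the same algorithm in the same model. The first term of (1) can be reduced to one that is nearly linear in $L$. The second cannot be reduced.

Two effects of asynchrony explain the answer. First, a burst of updates lowers the learning rate of a pair. If two pairs take turns having bursts, the idle one is updated both rarely and by small amounts, so it preserves the initial error. This gives the power $L^{1/(1-\omega)}$. Second, the exploration can resample one estimate until it happens to be high, and then let another estimate copy it. The covering time allows a power of $L$ attempts per copy, and the gains of order $H$ copies add up. This gives the term $H^3\ln L$, even when there is only one action.

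Most later work changes the learning rate or restricts the exploration. We omit logarithms in describing it. For constant learning rates, Beck and Srikant (2012) obtain $L^3dH^5/\varepsilon^2$, and Li et al. (2022) obtain $LH^5/\varepsilon^2$ under a stationary policy. Azar et al. (2011) obtain $LH^4/\varepsilon^2$ for a different algorithm, speedy Q-learning. For a stationary policy with smallest stationary probability $\mu_{\min}$, Li et al. (2024) prove $H^4/(\mu_{\min}\varepsilon^2)$ plus a mixing term, improving on Qu and Wierman (2020). Peng (2026) replaces the mixing term by a hitting time. These two bounds use a tuned constant rate, and they can be smaller than covering-time bounds when $1/\mu_{\min}\ll L$. Nanda and Chen (2025) and Singh et al. (2026) analyze particular time-varying policies. In the synchronous model, Wainwright (2019) treats polynomial rates, and Li et al. (2024) show that the horizon exponent of tuned Q-learning is three with one action and four with several. We know of no earlier improvement of (1) in its own setting, and of no matching lower bound.

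Our proofs use several existing ideas. Controlling accumulated variance through squared values is the method of Azar et al. (2013), and our hard MDPs use a rare costly transition, as theirs do. Peng (2026) uses a quadratic function of $Q^*$ to control variance, and a backward random walk to control the initial error. We apply a quadratic function to the iterates, and use a backward walk for the noise as well. The change of measure on that walk is the PAC-Bayes argument (McAllester, 1999; Seldin et al., 2012). The bias that adaptive selection causes in sample means is studied by Russo and Zou (2016) and Shin et al. (2019).

## 2. The Model

**Definition 1** *An MDP has finitely many states, each with a finite nonempty set of actions. Each state-action pair $x$ has a joint distribution of a reward $r\in[0,1]$ and a next state $s'$. The distribution of $s'$ is denoted $P(\cdot|x)$.*

Let $d$ be the number of pairs and $A$ the largest number of actions at a state. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The optimal function $Q^*$ takes values in $[0,H]$ and is the unique solution of

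$$Q^*(x)=\mathbb E\big[r+\gamma\max_bQ^*(s',b)\mid x\big].$$

Let $\mathcal F_t$ be the history after $t$ steps, including any randomness used to choose the next pair. At step $t$ an $\mathcal F_{t-1}$-measurable pair $x_t$ is played, and $(r_t,s'_t)$ is observed. Given $\mathcal F_{t-1}$, this observation has the distribution attached to $x_t$. The sequence is a *trajectory* if the state of $x_{t+1}$ is always $s'_t$. As in Even-Dar and Mansour (2003), sequences that are not trajectories are also allowed.

**Definition 2** *An interval of steps is covering if every pair is played in it. The sequence has covering time $L$ if, for every $t\ge0$, the interval $(t,t+L]$ is covering with probability at least $1/2$ given $\mathcal F_t$.*

This is the weaker of the two covering conditions of Even-Dar and Mansour. The sequences in our lower bounds satisfy the stronger one, in which the probability is one. Note that $A\le d\le L$. We assume $L\ge2$ and $\delta\in(0,1)$.

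**Notations:** The norm $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_\omega,C_\omega$ depend only on $\omega$. We write

$$K=H\ln L+\ln(1/\delta).$$

## 3. Q-learning

Starting from a table $Q_0$ with entries in $[0,H]$, Q-learning sets

$$Q_t(x_t)=(1-\alpha_t)Q_{t-1}(x_t)+\alpha_tY_t,\qquad Y_t=r_t+\gamma\max_bQ_{t-1}(s'_t,b),$$

and leaves the other entries unchanged. The rate $\alpha_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable. All entries and all targets $Y_t$ stay in $[0,H]$. Hence the error $\Delta_t=Q_t-Q^*$ always satisfies $\|\Delta_t\|\le H$.

The *polynomial learning rate* is $\alpha_t=n^{-\omega}$ when step $t$ is the $n$th play of $x_t$, where $\omega\in(1/2,1)$.

For the second rate, divide the run into consecutive *rounds*, each of which ends as soon as it is covering. The *round-based learning rate* is $\alpha_t=\min(1,2H/k)$ throughout round $k$. It does not depend on $L$, $\varepsilon$, $\delta$ or the length of the run.

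An *instance* consists of an MDP with discount factor $\gamma$, an initial table, and a sequence with covering time $L$. The *convergence time* $T^*$ of a class of instances is the least $T_0$ such that $\Pr[\|\Delta_T\|>\varepsilon]\le\delta$ for every $T\ge T_0$ and every instance in the class.

## 4. Our Main Results

We begin with the upper bound.

**Theorem 3** *Run Q-learning with the polynomial learning rate on any instance. For every $T\ge1$, with probability at least $1-\delta$,*

$$\|\Delta_T\|\le H\exp\left(-\frac{T^{1-\omega}}{32LH}\right)+CH\sqrt{K\,(L/T)^\omega}.\tag{2}$$

*Consequently, for $0<\varepsilon\le H/2$ the class of all instances has $T^*\le C_\omega\Phi$, where*

$$\Phi=L\left(\frac{H^3\ln L+H^2\ln(1/\delta)}{\varepsilon^2}\right)^{1/\omega}+\left(LH\ln\frac H\varepsilon\right)^{1/(1-\omega)}.$$

Considering only the power of $H$, the best choice is $\omega=3/4$, which gives $H^4$. The best that (1) gives is $H^5$. The power of $L$ in $\Phi$ is $1/(1-\omega)$, which approaches two as $\omega$ decreases. In (1) the power of $L$ always exceeds four.

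The next theorem shows that $\Phi$ is the right answer.

**Theorem 4** *There are absolute constants $L_0,c_0>0$ with the following property. Let $L\ge L_0$, $H\ge20$, $0<\varepsilon\le c_0H$, $\delta\le1/4$, and*

$$\ln\ln L\le\frac{1-\omega}{24}\,H\ln\frac H\varepsilon .\tag{3}$$

*Then the polynomial learning rate has $T^*\ge c_\omega\Phi$ on each of the following classes:*

*(a) instances with at most three states and one action;*

*(b) instances whose sequence is a trajectory, provided $L\ge20H$.*

In this range, then, $T^*$ equals $\Phi$ up to factors depending only on $\omega$. Condition (3) excludes only covering times that are doubly exponential in the horizon. We have not optimized the constants, and our $L_0$ is very large.

The term $H^3\ln L$ in case (a) is caused by adaptivity alone, as the following comparison shows.

**Theorem 5** *If the sequence of pairs is deterministic, then (2) holds with $K$ replaced by $H\ln A+\ln(2d/\delta)$.*

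Thus, for three states, one action, constant $\delta$ and small $\varepsilon$, adaptive sequences are slower than deterministic ones by a factor of order at least $(H\ln L)^{1/\omega}$.

The power $L^{1/(1-\omega)}$ disappears if the rate counts rounds instead of visits.

**Theorem 6** *Run Q-learning with the round-based learning rate on any instance. For every $T\ge1$, with probability at least $1-\delta$, we have $\|\Delta_T\|\le C\sqrt{LH^3K/T}$. Hence, for $0<\varepsilon\le H$,*

$$T^*\le C\,\frac{L\,(H^4\ln L+H^3\ln(1/\delta))}{\varepsilon^2}.$$

This saves a factor $H$ over the covering-time bound of Li et al. (2022), and it does not require a stationary policy.

## 5. Background from Probability

We collect three elementary tools. The first is the Donsker–Varadhan inequality, which follows from Jensen's inequality applied to $\mathbb E_\mu\ln(e^f\nu/\mu)$.

**Lemma 7** *For distributions $\mu,\nu$ on a finite set and any real function $f$,*

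$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f.$$

The second counts covering intervals.

**Lemma 8** *Consider $J$ consecutive blocks of $L$ steps, starting at a bounded stopping time, and let $u=\ln(8/\delta)$. With probability at least $1-\delta$, for every $j\le J$, at least $j/4-u$ of the last $j$ blocks are covering.*

**Proof** The indicator $I$ that a block is covering satisfies $\mathbb E[e^{-I}\mid\text{past}]\le(1+e^{-1})/2\le e^{-3/8}$. By Markov's inequality, the claim fails for a given $j$ with probability at most $e^{j/4-u-3j/8}=e^{-u-j/8}$. The sum over $j\ge1$ is at most $8e^{-u}$. ∎

The third is needed only for the lower bound.

**Lemma 9** *Let $F_1,F_2,\dots$ be independent Bernoulli variables with mean $q\le1/2$. Let $\alpha\le q/128$, let $a_j\in[\alpha/2,\alpha]$ be deterministic, and set*

$$U_0=0,\qquad U_j=(1-a_j)U_{j-1}+a_j(q-F_j).$$

*(i) For every $J$, $\ \mathbb E\max_{j\le J}U_j^2\le16Jq\alpha^2$.*

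*(ii) If $j\ge1/\alpha$ and $0\le h\le q/64$, then $\Pr[U_j\ge h]\ge\frac1{220}\exp\left(-\frac{128h^2}{q\alpha}\right)$.*

**Proof** (i) Let $S_j=\sum_{i\le j}a_i(q-F_i)$. Then $S_j-U_j=(1-a_j)(S_{j-1}-U_{j-1})+a_jS_{j-1}$. Hence $\max_{j\le J}|U_j|\le2\max_{j\le J}|S_j|$, and Doob's inequality gives the claim.

(ii) Write $U_j=\sum_iw_i(q-F_i)$ with $w_i=a_i\prod_{i<l\le j}(1-a_l)$. The weights are at most $\alpha$ and sum to at most one. The last $\lfloor1/(2\alpha)\rfloor+1$ of them are at least $\alpha/4$. Therefore $v=q\sum_iw_i^2$ lies in $[q\alpha/32,q\alpha]$. Put

$$\eta_i=\frac{(h+\sqrt v)w_i}{v}\le\frac{32h}q+\sqrt{\frac{32\alpha}q}\le1,$$

and change the mean of $F_i$ to $q(1-\eta_i)$. Under the new law $U_j$ has mean $h+\sqrt v$ and variance at most $v$. By Cantelli's inequality, $U_j\ge h$ then has probability at least $1/2$. Under the original law, the likelihood ratio has second moment

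$$\prod_i\Big(1+\frac{q\eta_i^2}{1-q}\Big)\le e^{2(h+\sqrt v)^2/v}\le e^{4+4h^2/v}.$$

Cauchy–Schwarz now gives $\Pr[U_j\ge h]\ge\frac14e^{-4-4h^2/v}$, which implies the claim. ∎

## 6. Applying the Change of Measure to Q-learning

In this section the rates are arbitrary, no covering time is assumed, and $Q_0$ may be any $\mathcal F_0$-measurable table with entries in $[0,H]$. The results therefore also apply to a run restarted at a bounded stopping time. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

We first transform the table so that the noise acquires a negative drift. Fix a sign $\sigma\in\{-1,1\}$ and $0<\theta\le1/(2H)$. The function $\phi(v)=v+\sigma\theta v^2$ is nondecreasing and 2-Lipschitz on $[0,H]$. Define

$$e_t(x)=\sigma\big(\phi(Q_t(x))-Q^*(x)\big)-\theta H^2,\qquad \xi_t=Y_t-Q_{t-1}(x_t),$$

$$\zeta_t=\sigma\big(\phi(Y_t)-\mathbb E_{t-1}\phi(Y_t)\big)-\theta(1-\alpha_t)\xi_t^2 .$$

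Since $e_t=\sigma\Delta_t-\theta(H^2-Q_t^2)$, we have

$$e_t(x)\le\sigma\Delta_t(x)\le e_t(x)+\theta H^2.\tag{4}$$

**Lemma 10** *For every $t$,*

$$e_t(x_t)\le(1-\alpha_t)e_{t-1}(x_t)+\alpha_t\gamma\sum_sP(s|x_t)\max_be_{t-1}(s,b)+\alpha_t\zeta_t .$$

**Proof** Expanding the square gives the identity

$$\sigma\phi(Q_t(x_t))=(1-\alpha_t)\sigma\phi(Q_{t-1}(x_t))+\alpha_t\sigma\mathbb E_{t-1}\phi(Y_t)+\alpha_t\zeta_t .$$

For $r\in[0,1]$, convexity gives $(r+\gamma v)^2=((1-\gamma)Hr+\gamma v)^2\le H+\gamma v^2$. Hence

$$\sigma\phi(r+\gamma v)\le\sigma(r+\gamma\phi(v))+\theta H.$$

The function $\phi$ commutes with maxima, and $\sigma(\max f-\max f')\le\max\sigma(f-f')$ for either sign. The Bellman equation therefore yields

$$\sigma\big(\mathbb E_{t-1}\phi(Y_t)-Q^*(x_t)\big)\le\gamma\sum_sP(s|x_t)\max_be_{t-1}(s,b)+\gamma\theta H^2+\theta H .$$

The last two terms sum to $\theta H^2$. Substituting in the identity proves the lemma. ∎

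**Lemma 11** *Suppose $\alpha_t\le\bar\alpha\le1/2$, and let $\lambda=\theta/(12\bar\alpha)$. Then $\mathbb E_{t-1}e^{\lambda\alpha_t\zeta_t}\le1$.*

**Proof** Let $\beta=\lambda\alpha_t\le\theta/12$ and $v=\mathbb E_{t-1}\xi_t^2$. We have $\zeta_t\le\zeta'$, where

$$\zeta'=\sigma\big(\phi(Y_t)-\mathbb E_{t-1}\phi(Y_t)\big)-\theta\xi_t^2/2 .$$

The conditional variance of $\phi(Y_t)$ is at most $4v$, and $\theta\xi_t^2/2\le|\xi_t|/4$. Thus $\mathbb E_{t-1}\zeta'^2\le(9/4)^2v\le6v$. Also $\mathbb E_{t-1}\zeta'=-\theta v/2$ and $\beta\zeta'\le2H\beta\le1$. Since $e^z\le1+z+z^2$ for $z\le1$,

$$\mathbb E_{t-1}e^{\beta\zeta_t}\le1-\beta\theta v/2+6\beta^2v\le1 .\qquad∎$$

We can now bound the error over a window of $N$ steps. Fix $\underline\alpha>0$. For $0\le t\le N$, let $\kappa_t$ be the largest number of disjoint subintervals of $(t,N]$ in each of which every pair is played with a rate of at least $\underline\alpha$. Put

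$$\rho_t=\exp(-\underline\alpha\kappa_t/H).$$

**Lemma 12** *Fix numbers $\bar\alpha,\Lambda>0$ and $0<p\le\min(\bar\alpha,1/2)$, and let*

$$B=H\ln(A\bar\alpha/p)+2p\Lambda+\ln(2d/\delta).$$

*With probability at least $1-\delta$ the following implication holds. If $\alpha_t\le\bar\alpha$ for all $t\le N$ and $\sum_{t=1}^N\rho_t\le\Lambda$, then*

$$\|\Delta_N\|\le\rho_0\|\Delta_0\|+7H\sqrt{\bar\alpha B}.$$

*If the pairs and rates are deterministic, one may take $B=H\ln A+\ln(2d/\delta)$ and drop the condition involving $\Lambda$.*

**Proof** If $12\bar\alpha B>1/4$, the bound exceeds $H$ and is trivial. Otherwise $\bar\alpha\le1/2$, and we may take $\theta=\sqrt{12\bar\alpha B}/H$ and $\lambda=\theta/(12\bar\alpha)$. Replace each rate by $\min(\alpha_t,\bar\alpha)$, keeping the same pairs and observations. This changes nothing when the hypothesis of the implication holds. Fix a pair $x$ and a sign $\sigma$.

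*A backward walk.* Given the entire run, define a walk $X_N,X_{N-1},\dots,X_0$ with $X_N=x$. If the walk is alive at time $t$, it jumps with probability $\alpha_t\mathbf 1\{X_t=x_t\}$, and otherwise $X_{t-1}=X_t$. A jump kills the walk with probability $1-\gamma$. If it survives the jump, it draws $s$ from $P(\cdot|X_t)$ and moves to a pair $(s,b)$ maximizing $e_{t-1}(s,b)$.

A *path* records all these outcomes. Let $\mu$ be the law of the path, and define

$$Z=\sum_{t=1}^N\alpha_t\zeta_t\mathbf 1\{X_t=x_t\},$$

where a dead walk contributes zero.

The expected number of jumps under $\mu$ is at most $H$. In each interval counted by $\kappa_t$, a live walk jumps with probability at least $\underline\alpha$, and so dies with probability at least $\underline\alpha/H$. It is therefore alive at time $t$ with probability at most $\rho_t$. Iterating Lemma 10, and using (4) at time zero, gives

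$$e_N(x)\le\rho_0\|\Delta_0\|+\mathbb E_\mu Z.\tag{5}$$

*A walk that ignores the data.* The law $\mu$ depends on the noise through both its jump times and its actions. Let $\nu$ be the law of a second walk from $x$, which jumps with probability $p$ at every step while alive and chooses its actions uniformly. It is killed and draws states in the same way as the first walk. This law does not depend on the run.

For each fixed path, Lemma 11 shows that $e^{\lambda Z}$ has expectation at most one over the run. The same is then true of $\mathbb E_\nu e^{\lambda Z}$. By Markov's inequality and Lemma 7, with probability at least $1-\delta/(2d)$,

$$\lambda\,\mathbb E_\mu Z\le\mathrm{KL}(\mu\|\nu)+\ln(2d/\delta).\tag{6}$$

*The divergence.* For $a\le\bar\alpha$, the divergence of a Bernoulli law with mean $a$ from one with mean $p$ is at most $a\ln(\bar\alpha/p)+2p$. Each choice of an action adds at most $\ln A$. The chain rule and the bounds on jumps and survival give

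$$\mathrm{KL}(\mu\|\nu)\le H\ln(A\bar\alpha/p)+2p\sum_{t=1}^N\rho_t .$$

Under the hypothesis, the right side of (6) is thus at most $B$. By (4) and (5),

$$\sigma\Delta_N(x)\le\rho_0\|\Delta_0\|+\theta H^2+\frac{12\bar\alpha B}\theta=\rho_0\|\Delta_0\|+2H\sqrt{12\bar\alpha B}.$$

A union bound over $x$ and $\sigma$ proves the first claim.

If the pairs and rates are deterministic, let $\nu$ use the same jump probabilities as $\mu$. Only the actions then contribute to the divergence, which is at most $H\ln A$. ∎

## 7. Asynchronous Q-learning

We now combine Lemma 12 with the covering time.

### 7.1 Asynchronous Q-learning using a Polynomial Learning Rate

**Proof of Theorem 3** Let $u=\ln(32/\delta)$, so that $u\le CK$. If $T<32Lu$, then $K(L/T)^\omega\ge c$, and (2) is trivial for large $C$. Otherwise put $J=\lfloor T/(2L)\rfloor$, so that $J\ge T/(4L)\ge8u$.

Apply Lemma 8 to the first $JL$ steps and to the last $JL$ steps. Both conclusions hold with probability at least $1-\delta/2$. On this event each of the two disjoint intervals contains at least $J/8\ge T/(32L)$ covering blocks.

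Take the last $N=JL$ steps as the window of Lemma 12. Every pair has been played at least $T/(32L)$ times before the window. So the rates in the window lie between

$$\underline\alpha=T^{-\omega}\qquad\text{and}\qquad\bar\alpha=(32L/T)^\omega .$$

It follows that $\rho_0\le\exp(-T^{1-\omega}/(32LH))$, and that

$$\sum_{t=1}^N\rho_t\le L\sum_{j\ge0}\exp\Big(-\frac{\underline\alpha}H\max(0,j/4-u)\Big)\le L\Big(1+4u+\frac{4H}{\underline\alpha}\Big)=:\Lambda .$$

Choose $p=\underline\alpha/(2L)$. Then $A\bar\alpha/p\le64L^3$ and $2p\Lambda\le1+4u+4H$. Lemma 12, with failure probability $\delta/2$, therefore applies with $B\le CK$ and gives (2). Requiring each term of (2) to be at most $\varepsilon/2$ gives the bound on $T^*$. ∎

**Proof of Theorem 5** For $T<2L$ the claim is trivial. Otherwise use the same window. Every block of a deterministic sequence is covering, so the bounds on the rates and on $\rho_0$ hold surely. Now apply the last part of Lemma 12. ∎

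### 7.2 Asynchronous Q-learning using a Round-Based Learning Rate

Let $u=\ln(16/\delta)$. Theorem 6 is trivial when $T<16Lu$, so assume otherwise. Define $i_0\ge0$ by $2^{i_0}\le T/(16L)<2^{i_0+1}$.

*Stage* $i\ge0$ consists of rounds $2^i,\dots,2^{i+1}-1$. Let it occupy the steps $(\tau_i,\tau_{i+1}]$, and put $b_i=\|\Delta_{\min(\tau_i,T)}\|$. The next lemma bounds the progress made in one stage.

**Lemma 13** *With probability at least $1-\delta/2$, for all $i\ge0$,*

$$b_{i+1}\le\chi_ib_i+C\sqrt{H^3K(1+|i-i_0|)2^{-i}},$$

*where $\chi_i=1/e$ if $\tau_{i+1}\le T$, and $\chi_i=1$ otherwise.*

**Proof** If $2^i<2H$, the claim is trivial for large $C$. Otherwise the rates in stage $i$ lie between $\underline\alpha=H2^{-i}$ and $\bar\alpha=2\underline\alpha\le1$. Let

$$\delta_i=\delta\,2^{-|i-i_0|}/12,\qquad u_i=\ln(8/\delta_i),\qquad N=L\lceil4(2^i+u_i)\rceil .$$

Every covering block contains the end of a round. By Lemma 8, with probability at least $1-\delta_i$, there are at most $N$ steps from $\min(\tau_i,T)$ to $\min(\tau_{i+1},T)$.

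Restart the run at the first of these times, and set the rates to zero after the second. Apply Lemma 12 with $\Lambda=N$, $p=\underline\alpha/L$ and failure probability $\delta_i$. Here $A\bar\alpha/p\le2L^2$ and $2p\Lambda\le10H+5u_i$, so $B\le CK(1+|i-i_0|)$. If the stage ends by time $T$, then $\kappa_0\ge2^i$ and $\rho_0\le1/e$. The total failure probability is at most $\sum_i2\delta_i\le\delta/2$. ∎

**Proof of Theorem 6** Let $I$ be the last index with $\tau_I\le T$. By Lemma 8, with probability at least $1-\delta/2$, at least $T/(16L)$ rounds end by time $T$, and so $I\ge i_0$.

Iterate Lemma 13. For $i=I-j$ we have $1+|i-i_0|\le(1+j)(1+I-i_0)$. Hence

$$\|\Delta_T\|=b_{I+1}\le e^{-I}H+C\sqrt{H^3K(1+I-i_0)2^{-I}}\;\sum_{j\ge0}e^{-j}2^{j/2}\sqrt{1+j}.$$

The series converges. Both $e^{-2I}$ and $(1+I-i_0)2^{-I}$ are at most $2^{-i_0}\le32L/T$, and the theorem follows. ∎

## 8. Lower Bound for Q-learning using a Polynomial Learning Rate

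Throughout this section the hypotheses of Theorem 4 hold, with $L_0$ large enough and $c_0$ small enough. We take $Q_0\equiv H$, and $T^*$ refers to either of the two classes. A *slot* is a block of $\ell=\lfloor L/2\rfloor$ steps. We make every slot covering, which ensures that any $L$ consecutive steps are covering.

### 8.1 The Initial Error

**Lemma 14** $\;T^*\ge c_\omega\,(LH\ln(H/\varepsilon))^{1/(1-\omega)}$.

**Proof** Use two pairs with zero rewards, so that $Q^*=0$. For class (a) they are two states leading to each other. For class (b) they are two actions at a single state. In both cases the target of each pair is at least $\gamma$ times the entry of the other.

Play the pairs alternately for eight steps, after which both entries are at least $\gamma^8H$. Continue in phases $i=0,1,\dots$. In each phase one pair is slow and the other is fast, and they swap roles between phases. If the slow pair has $n_i$ earlier plays, phase $i$ has $\lfloor n_i^\omega/2\rfloor\ge1$ slots. Each slot plays the slow pair once and then the fast pair $\ell-1$ times.

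*A phase removes little error.* Suppose both entries start a phase at $w$ or more. We claim that the slow entry stays at least $\gamma^2w$ and the fast entry at least $\gamma^3w$. Argue by induction over the steps. The targets of the fast pair are at least $\gamma^3w$. The rates of the slow pair sum to at most $1/2$, and its targets are at least $\gamma^4w$. So its entry is at least $(w+\gamma^4w)/2\ge\gamma^2w$, as claimed. Hence phase $i$ starts with error at least $\gamma^{8+3i}H$.

*Phases become long.* With $n_{-1}=4$ we have $n_{i+1}\ge n_{i-1}+(L/16)n_i^\omega$. Thus $v_i=n_i(L/16)^{-1/(1-\omega)}$ satisfies

$$v_{i+1}\ge v_{i-1}+v_i^\omega .$$

In particular $\ln v_i\ge\omega^i\ln v_0\ge-\omega^i\ln L/(1-\omega)$. So $v_i^{1-\omega}\ge1/e$ for all $i\ge i_1:=\lceil\ln\ln L/(1-\omega)\rceil$.

Let $m_i=\min(v_i,v_{i+1})$. The recursion gives $m_{i+2}\ge m_i+m_i^\omega$. For $i\ge i_1$, the mean value theorem yields

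$$m_{i+2}^{1-\omega}-m_i^{1-\omega}\ge(1-\omega)(1+m_i^{\omega-1})^{-\omega}\ge(1-\omega)/4 .$$

Therefore $n_{i_1+2j}\ge((1-\omega)jL/64)^{1/(1-\omega)}$.

Let $\eta=H\ln(H/\varepsilon)$ and $j=\lceil\eta/48\rceil$. By (3),

$$8+3(i_1+2j)\le\eta/4+17<\eta/2.$$

Since $\gamma\ge e^{-2/H}$, the error at the start of phase $i_1+2j$ exceeds $\varepsilon$. At least $n_{i_1+2j}$ steps have passed by then. ∎

### 8.2 Two MDPs with a Costly Transition

The remaining bounds use the following MDPs, which have a parameter $q$.

The MDP $M_1$, for class (a), has states $x,y,z$, which we identify with their pairs. State $x$ pays $1$; it *falls* to $z$ with probability $q$ and otherwise moves to $y$. State $y$ pays $1/2$ and moves to $x$. State $z$ pays $0$ and is absorbing. Put $D=0$ and $G=\gamma H/2$.

The MDP $M_2$, for class (b), has a home state and a corridor of $D=\lceil H\rceil$ states. Each corridor state has one action, which pays $0$ and moves forward, and the last one leads home. The trajectory starts at home, where there are four actions:

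- $x$ pays $1$, *falls* to the first corridor state with probability $q$, and otherwise stays;
- $y$ pays $1/2$ and stays;
- $z$ pays $0$ and stays;
- $z'$ pays $0$ and enters the corridor.

Put $G=\gamma(1-\gamma^D)H/2$. In both MDPs, $H/4\le G\le H/2$.

Every slot opens with a *tour*, which plays $x$ and $y$ exactly once and every other pair at least once. A tour takes at most $4+2D$ steps. The steps after the tour, except for the last $D$ steps of the slot, are *free*. Each slot has at least $L/5$ free steps; for $M_2$ this uses $L\ge20H$.

At a free step outside the corridor we may make an *optional* play of $x$ or $y$. At all remaining steps outside the corridor we play $z$. In $M_2$ this is a trajectory that is at home at the start of every slot.

Both arguments below begin with $n$ slots that have no optional plays. Put $\alpha=n^{-\omega}$ and $m=\lceil1/\alpha\rceil$. The next $n$ plays of $x$, and the next $n$ plays of $y$, have rates in $[\alpha/2,\alpha]$. If $T^*\le n\ell$, then the event

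$$\mathcal E=\{\|\Delta_{n\ell}\|\le\varepsilon\}$$

has probability at least $3/4$. We then find a later deterministic time at which the error exceeds $\varepsilon$ with probability greater than $\delta$. This contradiction shows that $T^*>n\ell$.

The *target error* of step $t$ is $Y_t-Q^*(x_t)$. The *value error* of a state $s$ is $\max_bQ(s,b)-\max_bQ^*(s,b)$. In every case below, $Q^*(y)=H/2$ and $y$ is optimal at its state. A play of $x$ with fall indicator $F$ therefore has target error

$$G(q-F)+\gamma\cdot(\text{value error of the next state}).\tag{7}$$

**Lemma 15** *If $\delta\le10^{-5}$, then $T^*\ge c\,L\,(H^2\ln(1/\delta)/\varepsilon^2)^{1/\omega}$.*

**Proof** Take $q=1/2$, and in $M_1$ make $y$ absorbing. Make no optional plays. Let

$$h=12\varepsilon/H,\qquad n=\big\lfloor(\ln(1/\delta)/(512h^2))^{1/\omega}\big\rfloor .$$

The target error of $y$ is at least $\gamma\Delta(y)$. So on $\mathcal E$ the error of $y$ stays at least $-\varepsilon$, and so do the value errors of both successors of $x$. By (7), after $m\le n$ further slots we have $\Delta(x)\ge-\varepsilon+GU_m$, with $U$ as in Lemma 9.

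For small $c_0$ that lemma applies, and gives $U_m\ge h$ with conditional probability at least $\sqrt\delta/220$. In that case $\Delta(x)\ge2\varepsilon$. Finally, $\frac34\sqrt\delta/220>\delta$. ∎

### 8.3 The Bias from Adaptive Sampling

Now take $q=1/(2G)$, which lies in $[1/H,2/H]$. The Bellman equation gives $Q^*(x)=Q^*(y)=H/2$ in both MDPs. Set

$$g=\frac{10\varepsilon}H,\qquad h=\frac{44g}H,\qquad k=\lfloor L^{1/12}\rfloor,\qquad n=\left\lfloor\Big(\frac{q\ln k}{256h^2}\Big)^{1/\omega}\right\rfloor .$$

Then $n^\omega\ge cH^3\ln L/\varepsilon^2$. For small $c_0$ we have $h\le q/64$ and $\alpha\le q/128$. Moreover,

$$q\alpha H^2\le Cg^2,\qquad \frac{128h^2}{q\alpha}\le\frac{\ln k}2.\tag{8}$$

Until the end of Lemma 18 we assume

$$n^{1-\omega}\ge H\sqrt L.\tag{9}$$

This implies $\alpha\le L^{-1/2}\le k^{-6}$.

After the first $n$ slots we run $R=\lceil3H/10\rceil$ *cycles*, each consisting of $N=\lfloor k^{-4}/\alpha\rfloor$ slots. Note that $N\alpha\le k^{-4}$ and $m/(4k^4)\le N\le m$. A cycle will play each of $x$ and $y$ at most $2k^2m$ times. By (9), $2k^2mR\le n$, so their rates remain in $[\alpha/2,\alpha]$.

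For each cycle, draw fresh fall indicators $F_1,\dots,F_{2k^2m}$ and use them for the successive plays of $x$, tour plays included. The corresponding rates $a_j$ are known at the start of the cycle. Define $U_j$ as in Lemma 9, and put

$$W_j=(G+4\varepsilon)U_j,\qquad M=\max_{j\le2k^2m}|W_j|.$$

We write $W$ for the value of $W_j$ at the current number of plays. It is a function of the observed falls. Let $J$ be the first $j\in\{km,2km,\dots,k^2m\}$ with $W_j\ge10g$, and let $J=\infty$ if there is none.

The optional plays of a cycle are made as early as possible, in two parts.

1. *Search.* Play $x$ until it has been played $\min(J,k^2m)$ times in the cycle.
2. *Copy.* If $J$ has been reached, make $2m$ optional plays of $y$, abandoning them if $W$ drops below $8g$.

Anything unfinished at the end of the cycle is dropped. Call the cycle *good* if all of the following hold:

- (G1) $M\le k^3g$;
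- (G2) $J<\infty$;
- (G3) $W_j\ge8g$ for $J\le j\le J+N$;
- (G4) $k^2m+2m+D\sum_{j\le k^2m}F_j\le NL/5$.

By (G4), a good cycle has enough free steps for the search, the corridor walks it causes, and the copy. At most $N$ plays of $x$ follow the search. So by (G3), $W\ge8g$ for the rest of a good cycle, and the copy is completed.

**Lemma 16** *Given the history before a cycle, $\mathbb EM^2\le Ck^2g^2$, and the cycle is good with probability at least $1-Ck^{-4}$.*

**Proof** Note that $H/4\le G+4\varepsilon\le H$. The moment bound follows from Lemma 9(i) and (8). Hence (G1) fails with probability at most $Ck^{-4}$.

Split the first $k^2m$ indicators into $k$ groups of $km$. At the end of a group, $W$ is a multiple of its value at the start of the group, plus a term depending only on that group. The multiplier is at most $e^{-k/2}$. Under (G1), the first part is thus at least $-k^3e^{-k/2}g\ge-g$. The second parts are independent across groups. By Lemma 9(ii) and (8), each is at least $Hh/4=11g$ with probability at least $1/(220\sqrt k)$. So the probability that (G1) holds and (G2) fails is at most $e^{-\sqrt k/220}\le Ck^{-4}$.

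The index $J$ is a stopping time. For $J\le j\le J+N$, the contribution of $W_J$ to $W_j$ is at least $(1-N\alpha)10g\ge9g$. By Lemma 9(i), the remainder exceeds $g$ in absolute value for some such $j$ with probability at most $16Nq\alpha^2H^2/g^2\le Ck^{-4}$. This bounds the probability that (G2) holds and (G3) fails.

The left side of (G4) has mean at most $5k^2m$, and the right side is at least $k^8m/20$. Markov's inequality completes the proof. ∎

A good cycle raises both errors, and any other cycle can lower them only by a controlled amount. Say that the table is *at level* $\lambda$ if $\Delta(x)\ge\lambda$, $\Delta(y)\ge\lambda$, and the errors in the corridor (in $M_1$, at $z$) are at least $-2\varepsilon$.

**Lemma 17** *Suppose a cycle starts at level $\lambda\le2\varepsilon$, and $\lambda-N\alpha(M+2g)\ge-2\varepsilon$. Then it ends at level $\lambda-2(M+g)$. If it is good, it ends at level $\lambda+g$.*

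**Proof** Let $\lambda_i=\lambda-i\alpha(M+2g)$, so that $|\lambda_i|\le2\varepsilon$ for $0\le i\le N$. We show by induction over the steps that, when $i$ tour plays of $y$ have been made in the cycle,

$$\Delta(y)\ge\lambda_i,\qquad\Delta(x)\ge\lambda_i-g+W.\tag{10}$$

While (10) holds, the value error at home is at least $-2\varepsilon$, so the corridor errors stay at least $-2\varepsilon$. In $M_1$ the error at $z$ is always nonnegative.

Consider a play of $x$. By (7), its target error is at least

$$G(q-F)+\gamma(1-F)\lambda_i-2\varepsilon F\;\ge\;\lambda_i-\frac{2\varepsilon}H-4\varepsilon q+(G+4\varepsilon)(q-F).$$

Since $2\varepsilon/H+4\varepsilon q\le g$, the recursion for $W$ shows that (10) is preserved.

The target error of a play of $y$ is at least $\gamma\Delta(x)$. We use the inequality $\gamma v\ge v-g$, valid for all $v\le10\varepsilon$. For a tour play, the target error is at least $\lambda_i-2g-M$, so the new error is at least $\lambda_{i+1}$. For an optional play we have $W\ge8g$, so the target error is at least $\lambda_i$. This proves (10).

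At the end of the cycle both errors are at least $\lambda_N-g-M\ge\lambda-2(M+g)$.

In a good cycle, (G1) gives $\lambda_N\ge\lambda-g$. From the end of the search onward, (10) then gives $\Delta(x)\ge\lambda+6g$. Hence all later target errors of $y$ are at least $\lambda+5g$. There are at least $2m$ such plays, each with rate at least $\alpha/2$, so the old value of $\Delta(y)$ keeps weight at most $1/2$. The cycle therefore ends with

$$\Delta(y)\ge\tfrac12(\lambda-g)+\tfrac12(\lambda+5g)\ge\lambda+g.\qquad∎$$

It remains to add up the cycles.

**Lemma 18** *Under (9), $T^*>n\ell\ge c\,L\,(H^3\ln L/\varepsilon^2)^{1/\omega}$.*

**Proof** Let $V_j=0$ if cycle $j$ is good, and $V_j=2M+3g$ otherwise, where $M$ belongs to that cycle. By Lemma 16 and Cauchy–Schwarz, the conditional mean of $V_j$ is at most $Cg/k$. Also $3\varepsilon\le Rg\le4\varepsilon$. For large $L_0$, Markov's inequality shows that $\sum_jV_j\le\varepsilon/2$ with probability at least $1/2$ given $\mathcal E$. Assume that both events occur.

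Define $\lambda^{(0)}=-\varepsilon$ and $\lambda^{(j)}=\min(2\varepsilon,\lambda^{(j-1)}+g-V_j)$. By induction,

$$\lambda^{(j)}\ge\min(2\varepsilon,-\varepsilon+jg)-\sum_{i\le j}V_i\ge-3\varepsilon/2 .$$

We check the hypothesis of Lemma 17 for cycle $j$ with $\lambda=\lambda^{(j-1)}$. If the cycle is good, then $N\alpha(M+2g)\le g\le\varepsilon/2$. Otherwise,

$$\lambda^{(j-1)}-N\alpha(M+2g)\ge\lambda^{(j-1)}+g-V_j\ge\lambda^{(j)}.$$

So the hypothesis holds in both cases, and by induction cycle $j$ ends at level $\lambda^{(j)}$.

In particular, $\Delta(y)\ge\lambda^{(R)}\ge3\varepsilon/2$ at the deterministic time $(n+RN)\ell$. If $T^*\le n\ell$, this has probability at least $3/8>\delta$, a contradiction. ∎

**Proof of Theorem 4** Up to an absolute factor, $\Phi$ is the largest of

$$L\Big(\frac{H^3\ln L}{\varepsilon^2}\Big)^{1/\omega},\qquad L\Big(\frac{H^2\ln(1/\delta)}{\varepsilon^2}\Big)^{1/\omega},\qquad\Big(LH\ln\frac H\varepsilon\Big)^{1/(1-\omega)}.$$

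Lemma 14 gives the third quantity as a lower bound. Lemma 18 gives the first when (9) holds. When (9) fails, $\omega>1/2$ implies $nL\le(LH)^{1/(1-\omega)}$, so the first is at most a constant times the third. Lemma 15 gives the second when $\delta\le10^{-5}$. For larger $\delta$, the second is at most the first. ∎

## References

M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Reinforcement learning with a near optimal rate of convergence. Technical report, INRIA, 2011.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

C. L. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 61, 2012.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

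G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 68, 2022.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.

Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

G. Qu and A. Wierman. Finite-time analysis of asynchronous stochastic approximation and Q-learning. In *Conference on Learning Theory*, 2020.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics*, 2016.

Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, and P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 58, 2012.

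J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *Advances in Neural Information Processing Systems 32*, 2019.

R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.
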